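\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{times}

\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Minimax Regret of Learning with Expert Advice \\ for Every Horizon and Every Number of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine the minimax regret of learning with $d$ experts over $n$ rounds up
to an additive error $O(1+\sqrt{n/\ln d})$, uniformly in $n\ge1$ and $d\ge2$.
For exponentially many experts the error is a constant. The formula has a
logarithmic second term, which differs from the one for independent random walks
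by an explicit factor depending on $(\ln d)/n$. The lower bound comes from
coupled random walks whose common bias is steered by feedback. No adversary with
independent rounds attains it.
\end{abstract}

\section{Introduction}

Let $V(n,d)$ be the minimax regret of learning with $d$ experts, $n$ rounds and
losses in $[0,1]$, and let $\alpha=(\ln d)/n$. The classical results are
\begin{equation}
\label{eq:classical}
V(n,d)\le\sqrt{\frac n2\ln d}
\qquad\text{and}\qquad
\lim_{d\to\infty}\lim_{n\to\infty}\frac{V(n,d)}{\sqrt{(n/2)\ln d}}=1 \; ;
\end{equation}
see \citet{CB97} and \citet{CBL06}. \citet{OP15} gave a lower bound for finite
$n$ and $d$ with the same leading constant. For $n\ge7$ and $2\le d\le e^{n/3}$,
\begin{equation}
\label{eq:op}
V(n,d)\ge
\frac{1-\exp\left(-\frac{\sqrt{\ln d}}{3.1\sqrt{2\pi}}\right)}{\sqrt{\psi(0.8\sqrt\alpha)}}\,
\frac{\sqrt n}{2}\left(\sqrt{2\ln d-2\ln\ln d}-1\right)-\frac{\sqrt n}{2} \; .
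\end{equation}
Here $\psi(x)=D(\frac12+x\|\frac12)/(2x^2)$, and
$D(x\|b)=x\ln\frac xb+(1-x)\ln\frac{1-x}{1-b}$ is the binary relative entropy.

Later work has concentrated on horizons that are long compared with $d$. For
fixed $d$, the limit of $V(n,d)/\sqrt n$ is described by a nonlinear PDE
\citep{DK20}. It is known explicitly for $d\le5$ \citep{Cover,ABG17,BEZ20,CD26a},
while for $d\ge6$ no single rank-ordered adversary is optimal \citep{CD26b}. For
general $d$, \citet{KKW20} improved \eqref{eq:op} for long horizons. Their lower
bound is slightly more than $\sqrt n/2$ times the expected maximum of $d$
independent standard Gaussians, minus an error that grows as a power of $d$.

We prove matching upper and lower bounds that need no relation between $n$ and
$d$. For $\eta>0$ define
\begin{equation}
\label{eq:definitions}
p(\eta)=\frac1\eta-\frac1{e^\eta-1},\qquad
q(\eta)=\frac{\eta e^\eta}{e^\eta-1}\,p(\eta),\qquad
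\Lambda(\eta)=\ln\frac{e^\eta-1}{\eta}-\eta p(\eta),\qquad
\theta(\eta)=\frac{q(\eta)(1-q(\eta))}{\Lambda''(\eta)} \; .
\end{equation}
Let $\rho(\alpha)=\min_{\eta>0}(\alpha+\Lambda(\eta))/\eta$, let $\lambda$ be the
minimizer, and put
$$
R(n,d)=n\rho(\alpha)-\frac{\theta(\lambda)}{2\lambda}\ln\ln d \; .
$$
Our main result, Theorem~\ref{thm:main}, says that there is an absolute constant
$C$ with
\begin{equation}
\label{eq:main}
\left|V(n,d)-R(n,d)\right|\le C\left(1+\sqrt{\frac{n}{\ln d}}\right)
\qquad\text{for all $n\ge1$ and all $d\ge2$} \; .
\end{equation}
In comparison, the gap between \eqref{eq:classical} and \eqref{eq:op} is always
at least of order $\sqrt n$. When $\alpha$ is a constant that gap is of order
$n$, whereas the error in \eqref{eq:main} is $O(1)$. We do not compute $C$, but we
also give a lower bound with numerical constants that exceeds \eqref{eq:op}
whenever \eqref{eq:op} is positive.

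As $\alpha\to0$ we have $\lambda\sim\sqrt{8\alpha}$,
$\rho(\alpha)\sim\sqrt{\alpha/2}$ and $\theta(\lambda)\to1$, and the second term of
$R(n,d)$ becomes the familiar correction for the maximum of independent
Gaussians. However, $\theta(\lambda)<1$ for every $\alpha>0$, and
$\theta(\lambda)\to0$ as $\alpha\to\infty$. For constant $\alpha$ we show that an
adversary with independent rounds can do no better than the formula with $1$ in
place of $\theta(\lambda)$. It therefore falls short of $V(n,d)$ by order $\ln n$.

The function $\Lambda$ is the optimal replacement for $\eta^2/8$ in Hoeffding's
lemma. \citet{Rio13} used it to sharpen McDiarmid's inequality, and $\rho$ is the
inverse of the tight form of Pinsker's inequality \citep{Vajda70}. The first term
of $R(n,d)$ follows fairly quickly from this function and known binomial
estimates. The main work is in the second term and in the uniformity of the error.

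Section~\ref{sec:coins} studies the functions in \eqref{eq:definitions}.
Section~\ref{sec:independent} proves the bound with numerical constants, and
Section~\ref{sec:steered} proves the sharp lower bound. Section~\ref{sec:experts}
derives the statements about regret. The upper bounds are proved in
Appendix~\ref{sec:upper}.

\section{Biased Coins}
\label{sec:coins}

The letters $c$ and $C$ denote positive absolute constants that may change from
line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for
$f\lesssim g\lesssim f$. For a coin of bias $b\in[0,1]$, the centered logarithmic
moment generating function and the tilted bias are
$$
\Lambda_b(\eta)=\ln(1-b+be^\eta)-\eta b
\qquad\text{and}\qquad
\phi_\eta(b)=\frac{be^\eta}{1-b+be^\eta} \; .
$$
We also put $A(\eta)=\eta\Lambda'(\eta)-\Lambda(\eta)$ and
$v(\eta)=\eta^2q(\eta)(1-q(\eta))$.

\begin{lemma}[The Extremal Coin]
\label{lem:coin}
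Let $\eta>0$, $p=p(\eta)$ and $q=q(\eta)$. Then $p\in(0,\frac12)$ is the unique
maximizer of $b\mapsto\Lambda_b(\eta)$, the maximum is $\Lambda(\eta)$, and
$q=\phi_\eta(p)$. Moreover, $0<\theta(\eta)<1$ and
$$
\frac qp=1+\eta(1-p),\qquad \frac{1-q}{1-p}=1-\eta p,\qquad
\Lambda'(\eta)=q-p=\eta p(1-p),\qquad
A(\eta)=\eta q+\ln\frac{1-q}{1-p}=D(q\|p) \; .
$$
\end{lemma}

\begin{proof}
We have $p'=-\eta^{-2}+(2\sinh(\eta/2))^{-2}<0$, and $p$ has limits $\frac12$ at
$0$ and $0$ at $\infty$. The function $b\mapsto\Lambda_b(\eta)$ is strictly concave.
Its derivative vanishes when $1-b+be^\eta=(e^\eta-1)/\eta$, that is, at $b=p$.
Substitution gives $\Lambda_p(\eta)=\Lambda(\eta)$, $q=\phi_\eta(p)$ and the two
ratios. Since $p$ is a stationary point, $\Lambda'=q-p$, and the formula for $A$
follows. At $b=p$, the partial derivatives of $\phi_\eta(b)$ in $\eta$ and in $b$
are $q(1-q)$ and $\eta^2e^\eta/(e^\eta-1)^2=1+\eta^2p'$. Hence
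$$
\Lambda''(\eta)=q'-p'=q(1-q)+(\eta p')^2>q(1-q)>0 \; ,
$$
which shows that $0<\theta(\eta)<1$.
\end{proof}

We will need to know how much is lost by using a different pair of biases.

\begin{lemma}[Stability]
\label{lem:stability}
For all $\eta>0$ and $b,x\in[0,1]$,
$$
\eta(x-b)-D(x\|b)\le\Lambda(\eta)-c\min\{\eta,1\}^2\,(x-q(\eta))^2 \; .
$$
\end{lemma}

\begin{proof}
Let $z=\eta(1-b+be^\eta)/(e^\eta-1)=1+\eta(b-p(\eta))$. Direct computation gives
\begin{align*}
\Lambda(\eta)-\eta(x-b)+D(x\|b)&=D(x\|\phi_\eta(b))+z-1-\ln z \; ,\\
\phi_\eta(b)-q(\eta)&=\frac{\eta}{4\sinh^2(\eta/2)}\left(1-\frac1z\right) \; .
\end{align*}
The factor in front of $1-1/z$ is at most $1/\eta$. Therefore
$$
z-1-\ln z\gtrsim\min\{1,|1-1/z|\}^2\ge\min\{\eta,1\}^2(\phi_\eta(b)-q(\eta))^2 \; .
$$
Pinsker's inequality gives $D(x\|\phi_\eta(b))\ge2(x-\phi_\eta(b))^2$. Adding the
last two bounds proves the lemma.
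\end{proof}

\begin{lemma}[Uniform Estimates]
\label{lem:estimates}
Let $\lambda>0$, $\sigma=\min\{\lambda,1\}$ and $\eta\in[\lambda/2,2\lambda]$. Then
\begin{align*}
&\Lambda'(\eta)\asymp\sigma, &&A'(\eta)\asymp\sigma^2/\lambda, &&|A''(\eta)|\lesssim\sigma^2/\lambda^2, &&|q'(\eta)|\lesssim1/\lambda,\\
&v(\eta)\lesssim\sigma^2e^{-\eta/2}, &&|v'(\eta)|\lesssim A'(\eta), &&\sigma^2\lesssim A(\lambda)\lesssim\lambda^2, &&\lambda e^{-A(\lambda)}\lesssim\sigma \; .
\end{align*}
\end{lemma}

\begin{proof}
It suffices to take $\eta=\lambda$. All the functions are continuous, and
$\Lambda'$, $A$ and $A'=\eta\Lambda''$ are positive. So only the limits $\eta\to0$
and $\eta\to\infty$ need checking. The functions $p,q,\Lambda$ extend analytically
to $0$, with $q(0)=\frac12$ and $\Lambda(\eta)=\eta^2/8+O(\eta^4)$. This settles the
first limit. As $\eta\to\infty$, the functions $\Lambda(\eta)-(\eta-\ln\eta-1)$ and
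$1-q(\eta)$ and their first three derivatives are $O(\eta e^{-\eta})$. Thus
$\Lambda'\to1$, $A-\ln\eta\to0$, $\eta A'\to1$ and $\eta^2A''\to-1$, while $v$, $v'$
and $q'$ are $O(\eta^3e^{-\eta})$.
\end{proof}

In particular, $A$ is an increasing bijection of $(0,\infty)$. The derivative of
$(\alpha+\Lambda(\eta))/\eta$ is $(A(\eta)-\alpha)/\eta^2$, so the minimizer in the
definition of $\rho(\alpha)$ solves $A(\lambda)=\alpha$. It follows that, at the
point $A(\eta)$,
\begin{equation}
\label{eq:rho}
\rho=\Lambda'(\eta),\qquad
\rho'=\frac1\eta,\qquad
\rho''=-\frac1{\eta^2A'(\eta)}=-\frac{\theta(\eta)}{\eta\,v(\eta)},\qquad
\rho'''=\frac{2A'(\eta)+\eta A''(\eta)}{\eta^3A'(\eta)^3} \; .
\end{equation}

For the rest of the paper we fix $n\ge1$ and $d\ge2$, and we write
$$
\alpha=\frac{\ln d}{n},\qquad \lambda=A^{-1}(\alpha),\qquad
\sigma=\min\{\lambda,1\},\qquad m_t=n-t \; .
$$
By Lemma~\ref{lem:estimates}, $1/\lambda\le1/\sigma\asymp1+\sqrt{n/\ln d}$. In both
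the lower and the upper bound, the term $\ln\ln d$ will arise from a harmonic sum.

\begin{corollary}[Harmonic Sum]
\label{cor:harmonic}
Let $k$ be an integer with $\sigma^{-2}\le k\lesssim\lambda^6/\sigma^8$. Then
$$
\left|\,n\rho(\alpha)-\frac{\theta(\lambda)}{2\lambda}\sum_{k\le m<n}\frac1m-R(n,d)\right|\lesssim\frac1\lambda \; .
$$
\end{corollary}

\begin{proof}
The sum, which may be empty, equals $\max\{0,\ln(n/k)\}+O(1)$. Also
$\ln\ln d=\max\{0,\ln(n\alpha)\}+O(1)$. The two differ by at most
$|\ln(\alpha k)|+O(1)$. By Lemma~\ref{lem:estimates},
$1\lesssim\alpha k\lesssim\max\{1,\lambda\}^8$ and
$\theta(\lambda)=v(\lambda)/(\lambda A'(\lambda))\lesssim e^{-\lambda/2}$. So
$\theta(\lambda)|\ln(\alpha k)|\lesssim1$.
\end{proof}

\section{Maximum of Biased Random Walks}
\label{sec:independent}

We start with independent walks, as \citet{OP15} do, but give the steps the bias
$p(\lambda)$. Let $\Phi$ be the standard Gaussian distribution function. We use two
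known tail bounds.

\begin{lemma}[Binomial and Gaussian Tails]
\label{lem:tails}
Let $0<b<1$, let $B$ be binomial with parameters $n$ and $b$, and let
$f(x)=\sgn(x-b)\sqrt{2D(x\|b)}$.
\begin{enumerate}
\item[(a)] \citep{ZS13} For integers $1\le j\le n-1$, $\Pr[B\ge j]\ge1-\Phi(\sqrt n f(j/n))$.
\item[(b)] \citep[Corollary 2]{OP15} For $z\ge0$, $1-\Phi(z)\ge e^{-z^2/2}/(\sqrt{2\pi}\,z+2)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Lower Bound for Independent Biased Walks]
\label{thm:independent}
Let $B_1,\dots,B_d$ be independent binomial variables with parameters $n$ and
$p(\lambda)$. Then
\begin{equation}
\label{eq:explicit}
\Exp\left[\max_{1\le i\le d}B_i\right]-np(\lambda)
\ge n\rho(\alpha)-\sqrt{\frac{n}{2\ln d}}\,\ln\left(4+2\sqrt{\pi\ln d}\right)-1 \; .
\end{equation}
\end{theorem}

\begin{proof}
Write $p=p(\lambda)$, $q=q(\lambda)$ and $z_0=\sqrt{2\ln d}$, and take $b=p$ in
Lemma~\ref{lem:tails}. Since $D(q\|p)=\alpha$, we have $\sqrt nf(q)=z_0$. If
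$x=\phi_h(p)$ with $h\in\R\setminus\{0\}$, then
$D(x\|p)=\int_0^hr\Lambda_p''(r)\,dr\le h^2/8$, and so $f'(x)=h/f(x)\ge2$.

For $y\ge0$, apply Lemma~\ref{lem:tails}(a) with $j=\lfloor nq-y\rfloor\le n-1$. This
gives $\Pr[B_1\le nq-1-y]\le\Phi(z_0-2y/\sqrt n)$, an inequality that is trivial
when $j\le0$. By independence and integration over $y$,
$$
\Exp\left[\max_iB_i\right]\ge nq-1-\frac{\sqrt n}{2}\int_{-\infty}^{z_0}\Phi(z)^d\,dz \; .
$$

Let $w=\sqrt{2\pi}\,z_0=2\sqrt{\pi\ln d}$. For $0\le z\le z_0$,
Lemma~\ref{lem:tails}(b) gives $d(1-\Phi(z))\ge e^{z_0(z_0-z)/2}/(w+2)$. Since
$\Phi^d\le1/(1+d(1-\Phi))$,
$$
\int_0^{z_0}\Phi(z)^d\,dz\le\frac2{z_0}\int_0^\infty\frac{dr}{1+e^r/(w+2)}=\frac2{z_0}\ln(w+3) \; .
$$
Next, $w\ge2.95$ implies $w(w+4)\le2.4w^2=9.6\pi\ln d\le2\pi2^d$. Hence
$$
\int_{-\infty}^0\Phi(z)^d\,dz\le\frac{2^{1-d}}{\sqrt{2\pi}}
=\frac2{z_0}\cdot\frac{w}{2\pi2^d}\le\frac2{z_0}\cdot\frac1{w+4}\le\frac2{z_0}\ln\frac{w+4}{w+3} \; .
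$$
We add the two integrals and use $q-p=\rho(\alpha)$.
\end{proof}

Let us check that \eqref{eq:explicit} is larger than \eqref{eq:op} whenever the
latter applies and is positive. Put $y=\sqrt{\ln d}$ and
$r=\sqrt{\alpha/(2\psi(0.8\sqrt\alpha))}$. On $[0,\frac12]$ the function $\psi$
increases from $1$ to $2\ln2$ \citep{OP15}. So $0.6y\le r\sqrt n\le0.71y$ and
$D(\frac12+r\|\frac12)\le\alpha$, and Lemma~\ref{lem:stability} gives
$r\le\rho(\alpha)$. The bound \eqref{eq:op} is at most
$(1-e^{-y/7.7})nr-\sqrt n/2$, which is negative for $y\le2$. For $y\ge2$, using
$n\ge3y^2$, the bound \eqref{eq:explicit} exceeds it by at least $\sqrt n$ times
$$
\left(\frac12+0.6\,ye^{-y/7.7}\right)-\left(\frac{\ln(4+2\sqrt\pi\,y)}{\sqrt2\,y}+\frac1{\sqrt3\,y}\right) \; .
$$
The second bracket is decreasing, and it is below $1.2$ at $y=2$ and below $0.4$ at
$y=8$. The first is above $1.4$ on $[2,8]$ and above $0.5$ everywhere. So the
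difference is positive.

\section{Maximum of Steered Random Walks}
\label{sec:steered}

We now allow the walks to be dependent and their common bias to be random. Call a
sequence of random vectors $G_1,\dots,G_n\in[0,1]^d$, adapted to a filtration
$(\cF_t)$, \emph{balanced} if $p_t=\Exp[G_{t,i}\mid\cF_{t-1}]$ does not depend on
$i$. The associated walks end at
$$
Z_i=\sum_{t=1}^n(G_{t,i}-p_t),\qquad 1\le i\le d \; .
$$

The idea of the construction is as follows. We maintain the posterior distribution
$\pi_t$ of a tagged walk $J$. A round played with bias $p(\eta)$ reveals about
$A(\eta)$ nats about $J$ and advances $Z_J$ by about $\rho(A(\eta))$. There are
$\ln d$ nats to spend, and they should run out just as the game ends. The amount
actually spent, $\ln(d\,\pi_{t,J})$, fluctuates, so $\eta$ has to be adjusted along
the way. The difficulty is that the bias may not depend on $J$. We therefore
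correlate the steps so that the information they reveal also locates
$\ln\pi_{t,J}$ to within $O(1)$.

The posterior update resembles the feedback code of \citet{Horstein63}, and the
tagged walk is a size-biased spine in the sense of \citet{LPP95}. A related
phenomenon is that feedback can improve second-order terms in channel coding
\citep{WSA20}.

Let $k=\lceil2/\sigma^2\rceil$, assume for now that $n>k$, and let $T=n-k$. We set
$G_t=0$ for $t>T$. By Lemma~\ref{lem:estimates}, there is an absolute constant
$c_0>0$ such that
$[\alpha-c_0\sigma^2,\alpha+c_0\sigma^2]\subseteq[A(\lambda/2),A(2\lambda)]$. The
state after round $t$ consists of a probability vector $\pi_t$, a vector of
tracking errors $X_t\in\R^d$ and a number $y_t$. Initially $\pi_0$ is uniform,
$X_0=0$ and $y_0=0$. Round $t\le T$ has three steps.

\begin{enumerate}
\item \emph{Choose the bias.} Let $u_t$ be the point of $[-c_0\sigma^2,c_0\sigma^2]$
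nearest to $y_{t-1}$. Put
$$
\eta_t=A^{-1}(\alpha+u_t),\qquad p_t=p(\eta_t),\qquad q_t=q(\eta_t),\qquad
\delta_t=q_t-p_t=\rho(\alpha+u_t) \; .
$$

\item \emph{Draw the steps.} Let $z_t=\sum_i\pi_{t-1,i}\sgn(X_{t-1,i})$. Draw a fresh
uniform sign $\varepsilon_t$ and put
$$
b_{t,i}=p_t+\tfrac12\,\varepsilon_t\,p_t(1-p_t)\left(\sgn(X_{t-1,i})-z_t\right) \; .
$$
The vector $b_t$ lies in the polytope $\{g\in[0,1]^d:\sum_i\pi_{t-1,i}g_i=p_t\}$. Let
$G_t$ be a random vertex of this polytope with mean $b_t$. Being a vertex, $G_t$ has
at most one coordinate outside $\{0,1\}$.

\item \emph{Update.} With
$$
L_{t,i}=1+\eta_t(G_{t,i}-p_t),\qquad
\xi_{t,i}=\eta_t\left(q_t-\phi_{\eta_t}(G_{t,i})\right),\qquad
\zeta_t=\sigma\left(\varepsilon_t+\tfrac12\delta_tz_t\right),
$$
set
$$
\pi_{t,i}=\pi_{t-1,i}L_{t,i},\qquad
X_{t,i}=X_{t-1,i}+\xi_{t,i}-\zeta_t,\qquad
y_t=y_{t-1}+\frac{\zeta_t}{m_t} \; .
$$
\end{enumerate}

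Let $\cF_t$ be generated by the draws of the first $t$ rounds. Averaging over
$\varepsilon_t$ shows that the sequence is balanced. By Lemma~\ref{lem:coin},
\begin{equation}
\label{eq:L}
L_{t,i}=\frac{1-q_t}{1-p_t}\left(1-G_{t,i}+G_{t,i}e^{\eta_t}\right)>0 \; .
\end{equation}
The constraint defining the polytope gives $\sum_i\pi_{t,i}=1$. So $(\pi_t)$ is a
martingale of probability vectors.

After round $T$, draw $J$ from $\pi_T$, and let $\cH_t$ be generated by $\cF_t$ and
$J$. Then $\Pr[J=i\mid\cF_t]=\pi_{t,i}$. By Bayes' rule, every $\cF_t$-measurable $W$
satisfies
\begin{equation}
\label{eq:bayes}
\Exp[W\mid\cH_{t-1}]=\Exp[L_{t,i}W\mid\cF_{t-1}]\qquad\text{on the event $J=i$} \; .
\end{equation}
We abbreviate $\xi_t=\xi_{t,J}$ and $\|W\|_4=(\Exp W^4)^{1/4}$.

\begin{lemma}[One Step of the Tagged Walk]
\label{lem:step}
For $1\le t\le T$ we have $|\xi_t|\le\eta_t$, $|\zeta_t|\le2\sigma$,
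$\ln L_{t,J}\le\alpha+u_t-\xi_t$, and
$$
\Exp[\xi_t\mid\cH_{t-1}]=0,\qquad
\Exp[\xi_t^2\mid\cH_{t-1}]\le v(\eta_t),\qquad
\Exp[\zeta_t\mid\cH_{t-1}]=\tfrac12\sigma\delta_t\sgn(X_{t-1,J}) \; .
$$
\end{lemma}

\begin{proof}
The first two bounds are immediate. For $g\in[0,1]$ we have
$\eta\phi_\eta(g)-\ln(1-g+ge^\eta)=D(\phi_\eta(g)\|g)\ge0$. Together with \eqref{eq:L}
and Lemma~\ref{lem:coin}, this gives $\ln L_{t,i}\le A(\eta_t)-\xi_{t,i}$.

By \eqref{eq:L}, $L_{t,i}\,\phi_{\eta_t}(G_{t,i})=(q_t/p_t)G_{t,i}$. So by
\eqref{eq:bayes}, the variable $\phi_{\eta_t}(G_{t,J})$ has conditional mean $q_t$.
Since it takes values in $[0,1]$, its conditional variance is at most $q_t(1-q_t)$.
Finally,
$$
\Exp[L_{t,i}\varepsilon_t\mid\cF_{t-1}]=\eta_t\Exp[\varepsilon_t(b_{t,i}-p_t)\mid\cF_{t-1}]
=\tfrac12\delta_t\left(\sgn(X_{t-1,i})-z_t\right) \; ,
$$
which gives the conditional mean of $\zeta_t$.
\end{proof}

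Thus $\zeta_t$ pushes $X_{t,J}$ towards zero, although it is computed without
knowledge of $J$.

\begin{lemma}[Tracking]
\label{lem:tracking}
For $0\le t\le T$, $\|X_{t,J}\|_4\lesssim1$.
\end{lemma}

\begin{proof}
Let $x=X_{t-1,J}$ and $\Delta=\xi_t-\zeta_t$. Treating $|\xi_t|\le1$ and $|\xi_t|>1$
separately, we see that $\Delta^2e^{|\Delta|/2}\lesssim\sigma^2+\xi_t^2e^{\eta_t/2}$.
Lemmas~\ref{lem:estimates} and~\ref{lem:step} then give
$\Exp[\Delta^2e^{|\Delta|/2}\mid\cH_{t-1}]\lesssim\sigma^2$, as well as
$\delta_t\asymp\sigma$. Taylor's theorem gives
$\cosh(r+h)\le\cosh r+h\sinh r+\frac12h^2e^{|h|}\cosh r$. So for
$0<\gamma\le\frac12$,
$$
\Exp[\cosh(\gamma X_{t,J})\mid\cH_{t-1}]
\le\cosh(\gamma x)-c\gamma\sigma^2|\sinh(\gamma x)|+C\gamma^2\sigma^2\cosh(\gamma x) \; .
$$
Fix an absolute constant $\gamma$ with $C\gamma\le c/2$ and $c\gamma\le1$, and let
$\kappa=c\gamma\sigma^2/2$. Since $|\sinh|\ge\cosh-1$, the right side is at most
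$(1-\kappa)\cosh(\gamma x)+2\kappa$. By induction, $\Exp\cosh(\gamma X_{t,J})\le2$ for
all $t$.
\end{proof}

The next lemma bounds the adjustments $u_t$ and shows that the information is
unlikely to run out early.

\begin{lemma}[Steering]
\label{lem:steering}
We have $\left|\sum_{t=1}^T\Exp u_t\right|\lesssim1$. For $1\le t\le T$,
\begin{equation}
\label{eq:u}
\|u_t\|_4\lesssim\frac{\sigma}{\sqrt{m_t}}
\qquad\text{and}\qquad
\Exp u_t^2\le\frac{v(\lambda)}{m_t}+\frac{C\sigma}{m_t^{3/2}} \; .
\end{equation}
For $0\le t\le T$,
\begin{equation}
\label{eq:heavy}
\Pr\left[\pi_{t,J}>e^{-\alpha m_t/2}\right]\lesssim\frac1{(\sigma^2m_t)^2} \; .
\end{equation}
\end{lemma}

\begin{proof}
The process $N_t=\sum_{j\le t}\xi_j/m_j$ is an $(\cH_t)$-martingale. We have
$\Exp\xi_j^4\le\Exp[\eta_j^2v(\eta_j)]\lesssim\sigma^4$. Burkholder's square function
inequality and Minkowski's inequality give
$$
\|N_t\|_4^2\lesssim\sum_{j\le t}\frac{\|\xi_j\|_4^2}{m_j^2}\lesssim\frac{\sigma^2}{m_t} \; .
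$$
Since $\zeta_j=\xi_j-(X_{j,J}-X_{j-1,J})$, summation by parts gives
$$
y_t-N_t=-\frac{X_{t,J}}{m_t}+\sum_{j<t}X_{j,J}\left(\frac1{m_{j+1}}-\frac1{m_j}\right) \; .
$$
By Lemma~\ref{lem:tracking} and $m_t\ge\sigma^{-2}$,
\begin{equation}
\label{eq:y}
\|y_t-N_t\|_4\lesssim\frac1{m_t}
\qquad\text{and}\qquad
\|y_t\|_4\lesssim\frac{\sigma}{\sqrt{m_t}} \; .
\end{equation}
As $|u_t|\le|y_{t-1}|$, the first part of \eqref{eq:u} follows. The estimate
$|v'|\lesssim A'$ implies $v(\eta_j)\le v(\lambda)+C|u_j|$. Therefore
$$
\Exp N_{t-1}^2\le\sum_{m>m_t}\frac{v(\lambda)+C\sigma/\sqrt m}{m^2}
\le\frac{v(\lambda)}{m_t}+\frac{C\sigma}{m_t^{3/2}} \; .
$$
By \eqref{eq:y}, $\Exp y_{t-1}^2\le\Exp N_{t-1}^2+C\sigma m_t^{-3/2}$. This proves the
second part of \eqref{eq:u}.

Let $w_t=\sum_{j\le t}(u_j-y_{j-1})$ be the total effect of the truncation in the
first step of the construction. Since $|u_j-y_{j-1}|\le y_{j-1}^4/(c_0\sigma^2)^3$,
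the bound \eqref{eq:y} gives $\Exp|w_t|\lesssim1/(\sigma^2m_t)$. The update of $y$ can
be written as $y_{j-1}=\zeta_j+m_{j-1}y_{j-1}-m_jy_j$. Summing over $j$, we obtain
\begin{equation}
\label{eq:budget}
\sum_{j\le t}(u_j-\xi_j)=w_t-X_{t,J}-m_ty_t \; .
\end{equation}
Take expectations at $t=T$. We have $\Exp\xi_j=0$ and
$|\Exp y_T|=|\Exp[y_T-N_T]|\lesssim1/m_T$. Hence $|\sum_{t\le T}\Exp u_t|\lesssim1$.

Finally, $\ln\pi_{0,J}=-\alpha n$, so Lemma~\ref{lem:step} and \eqref{eq:budget} give
$$
\ln\pi_{t,J}\le-\alpha m_t+w_t-X_{t,J}-m_ty_t \; .
$$
Let $h=\sigma^2m_t\ge2$. Then $\alpha m_t\gtrsim h$, $\Exp|w_t|\lesssim1/h$ and
$\|X_{t,J}+m_ty_t\|_4\lesssim\sqrt h$. By Markov's inequality, each of $|w_t|$ and
$|X_{t,J}+m_ty_t|$ exceeds $\alpha m_t/4$ with probability $O(h^{-2})$. This proves
\eqref{eq:heavy}.
\end{proof}

\begin{theorem}[Lower Bound for Steered Walks]
\label{thm:steered}
For every $n\ge1$ and $d\ge2$ there is a balanced sequence with
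$$
\Exp\left[\max_{1\le i\le d}Z_i\right]\ge R(n,d)-\frac C\sigma \; .
$$
\end{theorem}

\begin{proof}
Note that $k\rho(\alpha)\lesssim1/\sigma$. If $n\le k$, then $R(n,d)\le C/\sigma$ and the
zero sequence suffices. Otherwise we use the construction above. By
\eqref{eq:bayes} and the identity $\delta_t=\eta_tp_t(1-p_t)$,
\begin{align}
\Exp\left[\max_iZ_i\right]\ge\Exp Z_J
&=\sum_{t=1}^T\Exp\left[\eta_t\sum_i\pi_{t-1,i}(G_{t,i}-p_t)^2\right]\notag\\
&=\sum_{t=1}^T\Exp\delta_t-\sum_{t=1}^T\Exp\left[\eta_t\sum_i\pi_{t-1,i}G_{t,i}(1-G_{t,i})\right] \; .
\label{eq:two-sums}
\end{align}

We first bound the second sum. In round $t$ at most one coordinate of $G_t$ is
fractional. So the indices with $\pi_{t-1,i}\le e^{-\alpha m_{t-1}/2}$ contribute at
most $\lambda e^{-\alpha m_t/2}$. For the other indices we use
$\eta_t\Exp[G_{t,i}(1-G_{t,i})\mid\cF_{t-1}]\le\delta_t\lesssim\sigma$, together with
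\eqref{eq:heavy}, which bounds their expected total weight. Since $k\ge2$, the second
sum is at most
$$
\sum_{m\ge k}\left(\lambda e^{-\alpha m/2}+\frac{C}{\sigma^3m^2}\right)
\lesssim\frac{\lambda e^{-\alpha}}{1-e^{-\alpha/2}}+\frac1{\sigma^3k}\lesssim\frac1\sigma \; .
$$
The last step uses $\lambda e^{-\alpha}\lesssim\sigma$ and $\alpha\gtrsim\sigma^2$.

For the first sum we expand $\delta_t=\rho(\alpha+u_t)$ around $\alpha$. By
\eqref{eq:rho} and Lemma~\ref{lem:estimates}, $|\rho''|\lesssim1/(\lambda\sigma^2)$ and
$|\rho'''|\lesssim1/(\lambda\sigma^4)$ on the range of $\alpha+u_t$. Using \eqref{eq:u}
and $|\rho''(\alpha)|\,v(\lambda)=\theta(\lambda)/\lambda$, we get
\begin{align*}
\Exp\delta_t
&\ge\rho(\alpha)+\frac{\Exp u_t}{\lambda}-\frac{|\rho''(\alpha)|}{2}\Exp u_t^2-\frac{C}{\lambda\sigma^4}\Exp|u_t|^3\\
&\ge\rho(\alpha)+\frac{\Exp u_t}{\lambda}-\frac{\theta(\lambda)}{2\lambda m_t}-\frac{C}{\lambda\sigma m_t^{3/2}} \; .
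\end{align*}
We sum over $t\le T$, using $\sum_{m\ge k}m^{-3/2}\lesssim\sigma$ and the first claim of
Lemma~\ref{lem:steering}. The result is
$$
\sum_{t=1}^T\Exp\delta_t\ge(n-k)\rho(\alpha)-\frac{\theta(\lambda)}{2\lambda}\sum_{k\le m<n}\frac1m-\frac C\lambda \; .
$$
By Corollary~\ref{cor:harmonic} this is at least $R(n,d)-C/\sigma$, and the theorem
follows from \eqref{eq:two-sums}.
\end{proof}

\section{Learning with Expert Advice}
\label{sec:experts}

In round $t=1,\dots,n$ a randomized algorithm picks an expert $I_t\in\{1,\dots,d\}$,
after which the loss vector $\ell_t\in[0,1]^d$ is revealed. The algorithm knows $n$.
The minimax regret is
$$
V(n,d)=\inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_n}\
\left(\Exp\left[\sum_{t=1}^n\ell_{t,I_t}\right]-\min_{1\le i\le d}\sum_{t=1}^n\ell_{t,i}\right) \; .
$$

\begin{theorem}[Minimax Regret]
\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge1$ and $d\ge2$,
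$$
\left|\,V(n,d)-n\rho(\alpha)+\frac{\theta(\lambda)}{2\lambda}\ln\ln d\,\right|
\le C\left(1+\sqrt{\frac{n}{\ln d}}\right) \; .
$$
Moreover,
$$
n\rho(\alpha)-\sqrt{\frac{n}{2\ln d}}\,\ln\left(4+2\sqrt{\pi\ln d}\right)-1\le V(n,d)\le n\rho(\alpha) \; .
$$
Both statements remain true if the losses are restricted to $\{0,1\}$.
\end{theorem}

\begin{proof}
The reductions are standard. First, restricting the losses to $\{0,1\}$ does not
change $V(n,d)$. Indeed, an algorithm for binary losses can be run on independent
unbiased roundings of the $\ell_{t,i}$. Its expected true loss equals its expected
rounded loss, and by Jensen's inequality rounding does not increase the expected
loss of the best expert.

For the lower bounds, draw a balanced sequence independently of the algorithm's
randomness and set $\ell_{t,i}=1-G_{t,i}$. Every algorithm has
$\Exp\ell_{t,I_t}=1-\Exp p_t$, so its expected regret is $\Exp[\max_iZ_i]$. Some
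realization of the losses forces at least this much. Now apply
Theorem~\ref{thm:steered}, and apply Theorem~\ref{thm:independent} to independent
coins of bias $p(\lambda)$.

For the upper bounds, note that the binary game is finite. By the minimax theorem
there is a distribution on binary loss sequences against which every algorithm has
expected regret at least $V(n,d)$. Let $G_{t,i}=1-\ell_{t,i}$, and let $p_{t,i}$ be its
conditional mean given the earlier rounds. Considering the algorithm that picks an
index maximizing $p_{t,i}$, we get
$$
V(n,d)\le\Exp\left[\max_i\sum_{t=1}^nG_{t,i}-\sum_{t=1}^n\max_jp_{t,j}\right]
\le\Exp\left[\max_i\sum_{t=1}^n(G_{t,i}-p_{t,i})\right] \; .
$$
Theorem~\ref{thm:upper} bounds the right side. It remains to recall that
$1/\lambda\le1/\sigma\lesssim1+\sqrt{n/\ln d}$.
\end{proof}

With exponentially many experts, the adversary needs both the bias and the
dependence between rounds.

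\begin{corollary}[Exponentially Many Experts]
\label{cor:exponential}
Let $\alpha$ range over a compact subset of $(0,\infty)$, on which the implied
constants may depend. Then
$$
V(n,d)=n\rho(\alpha)-\frac{\theta(\lambda)}{2\lambda}\ln n+O(1) \; .
$$
Against any distribution with independent $\ell_1,\dots,\ell_n$, some algorithm has
expected regret at most $V(n,d)-\frac{1-\theta(\lambda)}{2\lambda}\ln n+O(1)$. Against
any distribution in which every loss has conditional mean $\frac12$ given the earlier
rounds, every algorithm has expected regret at most $V(n,d)-\Omega(n)$ as
$n\to\infty$.
\end{corollary}

\begin{proof}
The formula is Theorem~\ref{thm:main} with $\ln\ln d=\ln n+O(1)$. Let
$G_{t,i}=1-\ell_{t,i}$. For independent rounds, the algorithm picks an index
maximizing $\Exp G_{t,i}$, and we apply Lemma~\ref{lem:deterministic} with
$b_t=\max_i\Exp G_{t,i}$. For conditional means $\frac12$, the argument of
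\eqref{eq:softmax} below bounds the expected regret by
$(\ln d+n\Lambda_{1/2}(\lambda))/\lambda$. This is $n\rho(\alpha)-\Omega(n)$, because
$\Lambda_{1/2}(\lambda)<\Lambda(\lambda)$ by Lemma~\ref{lem:coin}.
\end{proof}

\appendix

\section{Upper Bounds}
\label{sec:upper}

We keep the notation $\alpha,\lambda,\sigma,m_t$ of Section~\ref{sec:coins}. The usual
bound on an expected maximum uses exponential moments at the fixed temperature
$1/\lambda$. We gain the logarithmic term by letting the temperature be a martingale
driven by the steps of the winning walk.

\begin{theorem}[Upper Bound for Dependent Walks]
\label{thm:upper}
Let $G_1,\dots,G_n$ be random vectors in $\{0,1\}^d$ with any joint distribution, and
let $(\cF_t)$ be their natural filtration. Put $p_{t,i}=\Exp[G_{t,i}\mid\cF_{t-1}]$ and
$Z_i=\sum_{t=1}^n(G_{t,i}-p_{t,i})$. Then
$$
\Exp\left[\max_{1\le i\le d}Z_i\right]\le\min\left\{n\rho(\alpha),\ R(n,d)+\frac C\lambda\right\} \; .
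$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coin}, $\Exp e^{\lambda Z_i}\le e^{n\Lambda(\lambda)}$. Jensen's
inequality gives the first bound:
\begin{equation}
\label{eq:softmax}
\Exp\left[\max_iZ_i\right]\le\frac1\lambda\ln\sum_i\Exp e^{\lambda Z_i}
\le\frac{\ln d+n\Lambda(\lambda)}{\lambda}=n\rho(\alpha) \; .
\end{equation}

\emph{The winning walk.} Let $J$ be the smallest index maximizing $Z_i$, and let
$\cH_t$ be generated by $\cF_t$ and $J$. Define the $\cF_{t-1}$-measurable variables
$q_{t,i}=\Pr[G_{t,i}=1\mid\cF_{t-1},J=i]$, with $q_{t,i}=p_{t,i}$ when the conditioning
event has probability zero. Let
$$
h_{t,i}=\ln\frac{q_{t,i}}{p_{t,i}}\quad\text{if $G_{t,i}=1$},\qquad\qquad
h_{t,i}=\ln\frac{1-q_{t,i}}{1-p_{t,i}}\quad\text{if $G_{t,i}=0$} \; .
$$
Write $g_t,p_t,q_t,h_t$ for $G_{t,J},p_{t,J},q_{t,J},h_{t,J}$. Then $h_t$ is almost surely
finite and $\Exp[g_t\mid\cH_{t-1}]=q_t$. Since $\Exp[e^{h_{t,i}}\mid\cF_{t-1}]\le1$ for
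each $i$,
\begin{equation}
\label{eq:likelihood}
\Exp\exp\left(\sum_th_t\right)\le\sum_i\Exp\exp\left(\sum_th_{t,i}\right)\le d \; .
\end{equation}

\emph{The temperature.} Let $a=A'(\lambda)\asymp\sigma^2/\lambda$. Let
$k=\lceil K\lambda^6/\sigma^8\rceil$, where the absolute constant $K\ge1$ is large enough
that $ak\ge10$. Define $\tau_0=1/\lambda$ and, recursively,
$$
x_t=|\lambda\tau_{t-1}-1|,\qquad
\beta_t=\begin{cases}\dfrac1{am_t}&\text{if $m_t\ge k$ and $x_t\le\frac14$},\\[2mm]0&\text{otherwise},\end{cases}
\qquad
\tau_t=\tau_{t-1}\left(1+\beta_t(g_t-q_t)\right) \; .
$$
Then $(\tau_t)$ is an $(\cH_t)$-martingale, and $\lambda\tau_t\in[\frac12,2]$ because
$\beta_t\le\frac1{10}$. By orthogonality of its increments,
\begin{equation}
\label{eq:x}
\Exp x_t^2\le\sum_{m>m_t}\frac1{a^2m^2}\le\frac1{a^2m_t}\qquad\text{for $t<n$} \; .
\end{equation}
Let $W=\sum_th_t-\ln d$. We have $\tau_nW\le(2/\lambda)e^W$, so \eqref{eq:likelihood} and
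the martingale property give
\begin{equation}
\label{eq:information}
\sum_{t=1}^n\Exp[\tau_th_t]=\Exp\left[\tau_n(\ln d+W)\right]\le\frac{\ln d+2}{\lambda} \; .
\end{equation}

\emph{One round.} Let $F(\tau)=\tau\Lambda(1/\tau)$, and define
$$
Y_t=g_t-p_t-\tau_th_t+m_tF(\tau_t)-m_{t-1}F(\tau_{t-1}) \; .
$$
Fix $t$ and abbreviate
$$
\tau=\tau_{t-1},\qquad \beta=\beta_t,\qquad s=q_t(1-q_t),\qquad
\tilde q=q_t+\beta s,\qquad r=|\tilde q-q(1/\tau)| \; .
$$
Since $q_t(1+\beta(1-q_t))=\tilde q$ and $(1-q_t)(1-\beta q_t)=1-\tilde q$,
$$
\Exp[\tau_th_t\mid\cH_{t-1}]=\tau D(\tilde q\|p_t)-\tau D(\tilde q\|q_t)
\ge\tau D(\tilde q\|p_t)-\tau\beta^2 \; .
$$
Here we used $D(\tilde q\|q_t)\le(\tilde q-q_t)^2/s$ when $s>0$, and $\tilde q=q_t$ when
$s=0$. Now apply Lemma~\ref{lem:stability} with $\eta=1/\tau$, $x=\tilde q$ and $b=p_t$.
Since $\tau\min\{\eta,1\}^2\asymp a$, it gives
\begin{equation}
\label{eq:gain}
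\Exp[g_t-p_t-\tau_th_t\mid\cH_{t-1}]\le F(\tau)-car^2-\beta s+\tau\beta^2 \; .
\end{equation}

Next, $F''(\tau')=A'(1/\tau')/(\tau')^2$, and $|A''|\lesssim a/\lambda$ on
$[\lambda/2,2\lambda]$. So every $\tau'$ between $\tau$ and $\tau_t$ satisfies
$\tau^2F''(\tau')\le a(1+C(x_t+\beta))$. Taylor's theorem and the identity
$am_t\beta^2=\beta$ give
\begin{equation}
\label{eq:cost}
m_t\Exp[F(\tau_t)-F(\tau)\mid\cH_{t-1}]\le\tfrac12\beta s+C\beta(x_t+\beta) \; .
\end{equation}

Let $s_*=q(\lambda)(1-q(\lambda))$. The estimate $|q'|\lesssim1/\lambda$ implies
$|s-s_*|\le|q_t-q(\lambda)|\le\beta+r+Cx_t$. We add \eqref{eq:gain} and \eqref{eq:cost},
and use $\frac12\beta r-car^2\le C\beta^2/a$ and $1+\tau\lesssim1/a$. This yields
$$
\Exp[Y_t\mid\cH_{t-1}]\le-\tfrac12\beta_ts_*+C\beta_tx_t+\frac{C\beta_t^2}{a} \; .
$$

\emph{Summation.} If $m_t<k$, then $\beta_t=0$ and $\Exp Y_t\le0$. If $m_t\ge k$, then
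$(1-4x_t)/(am_t)\le\beta_t\le1/(am_t)$. In that case \eqref{eq:x} and
$s_*/a=\theta(\lambda)/\lambda$ give
$$
\Exp Y_t\le-\frac{\theta(\lambda)}{2\lambda m_t}+\frac{C}{a^2m_t^{3/2}}+\frac{C}{a^3m_t^2} \; .
$$
The error terms sum to at most a constant times
$$
\frac1{a^2\sqrt k}+\frac1{a^3k}\lesssim\frac1\lambda+\frac{\sigma^2}{\lambda^3}\le\frac2\lambda \; .
$$
On the other hand, $\sum_tY_t=Z_J-\sum_t\tau_th_t-n\Lambda(\lambda)/\lambda$ by
telescoping. With \eqref{eq:information}, we conclude that
$$
\Exp Z_J\le\frac{\ln d+n\Lambda(\lambda)}{\lambda}-\frac{\theta(\lambda)}{2\lambda}\sum_{k\le m<n}\frac1m+\frac C\lambda \; .
$$
Corollary~\ref{cor:harmonic} turns this into the second bound.
\end{proof}

When the biases are fixed in advance, the factor $\theta(\lambda)$ can be replaced
by $1$.

\begin{lemma}[Upper Bound for Deterministic Biases]
\label{lem:deterministic}
Let $\alpha$ range over a compact subset of $(0,\infty)$, on which the implied
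constants may depend. Let $G_1,\dots,G_n\in[0,1]^d$ be adapted to $(\cF_t)$, and suppose
that $\Exp[G_{t,i}\mid\cF_{t-1}]\le b_t$ for non-random numbers $b_t\in[0,1]$. Then
$$
\Exp\left[\max_{1\le i\le d}\sum_{t=1}^n(G_{t,i}-b_t)\right]\le n\rho(\alpha)-\frac{\ln n}{2\lambda}+O(1) \; .
$$
\end{lemma}

\begin{proof}
Let $b=\frac1n\sum_tb_t$, and let $B$ be binomial with parameters $n$ and $b$. For convex
nondecreasing $f$ we have $\Exp f(\sum_tG_{t,i})\le\Exp f(B)$. To see this, replace
$G_{n,i},\dots,G_{1,i}$ one at a time by independent coins of biases $b_n,\dots,b_1$. No
replacement decreases the expectation. Then use the theorem of \citet{Hoeffding56} that,
among sums of $n$ independent coins with a given total mean, the binomial maximizes the
expectation of every convex function.

Put $x=n\rho(\alpha)-(\ln n)/(2\lambda)$. By the comparison above, the expected maximum
is at most $x+d\Exp(B-nb-x)_+$. Let $B'$ be binomial with parameters $n$ and
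$\phi_\lambda(b)$, and let $U=B'-nb-x$. Exponential tilting and the identity
$de^{n\Lambda(\lambda)-\lambda x}=\sqrt n$ give
$$
d\Exp(B-nb-x)_+=\sqrt n\;e^{-n(\Lambda(\lambda)-\Lambda_b(\lambda))}\Exp\left[U_+e^{-\lambda U}\right] \; .
$$
The last expectation is $O(\max_j\Pr[B'=j])$. If $p(\lambda)/2\le b\le\frac34$, then
$\phi_\lambda(b)$ is bounded away from $0$ and $1$, and this is $O(n^{-1/2})$. For all
other $b$, Lemma~\ref{lem:coin} shows that $\Lambda(\lambda)-\Lambda_b(\lambda)$ is bounded
away from zero. In both cases the right side is $O(1)$.
\end{proof}

\end{document}
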